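# A nonparametric density estimator that beats the fitted normal at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byholt and Hjort found that a kernel estimator can have smaller mean integrated squared error than the fitted normal density when the data really are normal. Their example is one-dimensional. It holds for $n\le15$ with the ideal bandwidth and for $n\le10$ with an estimated one.

We remove the restrictions on sample size and dimension. An explicit, fully data-driven, variance-corrected kernel estimator beats the plug-in, maximum likelihood and minimum variance unbiased estimators at every normal distribution on $\mathbb R^d$, for every $d\ge1$ and every $n\ge d+2$. To leading order its margin is the largest possible for an affine equivariant method. The estimator remains nonparametric: for large $n$ its error is within a constant factor of that of the ordinary kernel estimator with the best bandwidth, uniformly over wide classes of densities. For the ordinary kernel estimator itself, we show that the advantage lasts up to $n\sim3d^2/(16\log2)$ as $d$ grows, and that no choice of nonrandom kernel improves this constant.

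**Key words:** *equivariance; finite-sample comparison; kernel density estimation; Lepski's method; nonparametric versus parametric*

## 1. Introduction and summary

A method that works without model assumptions is expected to pay for this when the assumptions happen to hold. Byholt and Hjort (1996) gave a small-sample exception in density estimation. The purpose of this paper is to show that the exception can be made to last for all sample sizes.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Let $\bar X$ be their mean and $S$ their covariance matrix, with divisor $n-1$ and determinant $|S|$. Write $\phi_v$ for the $N(0,vI)$ density and $\phi=\phi_1$. The plug-in estimator is
$$\hat f(x)=|S|^{-1/2}\phi\big(S^{-1/2}(x-\bar X)\big),\tag{1.1}$$
and the ordinary kernel estimator with a normal kernel is
$$n^{-1}\sum_{i=1}^n|H|^{-1/2}\phi\big(H^{-1/2}(x-X_i)\big).\tag{1.2}$$
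Here $H=h^2S$, or ideally $H=h^2\Sigma$ with $\Sigma$ the true covariance matrix. We write $\|\cdot\|$ for the $L^2$ norm, $R(q)=\|q\|^2$ and $R_0=R(\phi)=(4\pi)^{-d/2}$. The MISE of an estimator is its expected squared $L^2$ distance from $f$. We assume $n\ge d+2$ throughout, which is the range in which (1.1) has finite MISE under normality.

For $d=1$, Byholt and Hjort evaluated exact MISE formulae numerically. They found that (1.2) beats (1.1) at the normal model for $n\le14$ with the ideal bandwidth and for $n\le9$ with an estimated one. The Epanechnikov kernel raises these limits to 15 and 10.

We construct a kernel estimator $\tilde f$, always a proper density, whose kernel centres are pulled towards $\bar X$ by an amount that depends on the bandwidth. Theorem 1 says that at every normal $f$, for all $d$ and all $n\ge d+2$,
$$\frac{\mathrm{MISE}(\tilde f)}{R(f)}\le M+\frac1{32n^3}<M+\frac1{32n^2}\le\frac{\mathrm{MISE}(\hat f)}{R(f)}.\tag{1.3}$$
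Here $M=M_{n,d}$ is the smallest value attainable by any affine equivariant estimator. Theorem 2 says that the same $\tilde f$ matches the best-bandwidth version of (1.2) up to a constant factor, whether or not the model holds. In particular it is consistent for every bounded density with finite fourth moments, and attains the usual rate $n^{-4/(d+4)}$ for smooth ones. Theorem 3 determines how far the unmodified estimator (1.2) can go as the dimension grows.

Several ingredients are known.

- Pulling in the centres to offset the variance added by smoothing goes back at least to Fryer (1976); see Jones (1991) and West (1993).
- Our bandwidth rule is a version of Lepski's (1990). Goldenshluger and Lepski (2011) give oracle inequalities for related rules with ordinary kernel estimators.
- That a more dispersed density improves on the plug-in is familiar from Aitchison (1975) for Kullback–Leibler loss, and from Kubokawa, Marchand and Strawderman (2014) for $L^2$ loss in location families. The best equivariant estimator in Section 2.1 comes from the standard argument of that literature.
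- Byholt and Hjort already exploit the independence between standardised residuals and $(\bar X,S)$.

Other bridges between parametric and kernel estimators include Olkin and Spiegelman (1987), Hjort and Glad (1995) and Mazo and Portier (2018). These works do not give dominance over (1.1) for every $n$. Our main tool for this is Lemma 2. It bounds the error of a kernel estimator with estimated location and scale, at every sample size, in terms of an average of independent variables.

Section 2 treats the parametric estimators, and Sections 3 and 4 the nonparametric one. Section 5 contains comparisons, and Section 6 some further comments.

## 2. Exact MISE for the parametric estimators

### 2.1. The best equivariant estimator

Let $U_i=S^{-1/2}(X_i-\bar X)$ and $U=(U_1,\dots,U_n)$. Every affine equivariant density estimator has the form
$$|S|^{-1/2}g\big(S^{-1/2}(x-\bar X)\big),\tag{2.1}$$
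where the function $g$, which we call its *shape*, depends on the data only through $U$. For such an estimator $\mathrm{MISE}/R(f)$ is the same at all normal $f$. We therefore take $f=\phi$ in Sections 2 and 3.

Then $\bar X$, $S$ and $U$ are independent. To see the independence of $U$, apply to the data matrix the orthogonal $n\times n$ matrices that fix $(1,\dots,1)$. They preserve its law, leave $(\bar X,S)$ unchanged, and act transitively on the values of $U$.

For fixed $r$, the variable $r^tSr$ is distributed as $|r|^2\chi^2_{n-1}/(n-1)$. With $m=E|S|^{-1/2}$, it follows that
$$k_v(r):=m^{-1}E\phi_v(S^{1/2}r)=\frac1{m(2\pi v)^{d/2}}\Big\{1+\frac{|r|^2}{(n-1)v}\Big\}^{-(n-1)/2}\tag{2.2}$$
is a probability density. It is a Student density with $\nu=n-d-1$ degrees of freedom, so
$$k_v=E\phi_{vW},\qquad W=\frac{n-1}{\chi^2_\nu},\qquad m=\Big(\frac{n-1}2\Big)^{d/2}\frac{\Gamma(\nu/2)}{\Gamma((n-1)/2)}=\frac1{EW^{-d/2}}.$$
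Jensen's inequality and $ES=I$ give $m\ge1$.

Let $E^*$ denote expectation after reweighting by $|S|^{-1/2}/m$. The reweighting preserves the independence above and the laws of $\bar X$ and $U$. For a function $q$, put
$$Tq(r)=|S|^{1/2}q(\bar X+S^{1/2}r),\qquad\text{so that}\qquad\|Tq\|^2=|S|^{1/2}\|q\|^2.$$
Thus $T$ maps an estimator to its shape, and $E\|q\|^2=mE^*\|Tq\|^2$ for any random $q$. Integrating first over $\bar X\sim N(0,I/n)$ and then using (2.2) gives, for real $b$,
$$E^*\big\{|S|^{1/2}\phi_v(b\bar X+S^{1/2}r)\big\}=k_{v+b^2/n}(r).\tag{2.3}$$
In particular $E^*T\phi=g^*$, where $g^*:=k_{1+1/n}$.

We measure shapes in the norm $\|g\|_*^2=(m/R_0)\|g\|^2$. By (2.3) with $b=0$ and Jensen's inequality,
$$\|k_v\|_*^2\le R(\phi_v)/R_0=v^{-d/2}.\tag{2.4}$$
The MISE of (2.1) is $mE^*\|g-T\phi\|^2$, and $g$ is independent of $T\phi$. Hence
$$\frac{\mathrm{MISE}}{R(f)}=M+E\|g-g^*\|_*^2,\qquad M=1-\|g^*\|_*^2.\tag{2.5}$$
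Integrating the square of (2.2) gives
$$M=1-\Big(\frac{2n}{n+1}\Big)^{d/2}\frac{\Gamma((n-1)/2)\,\Gamma(n-1-d/2)}{\Gamma((n-1-d)/2)\,\Gamma(n-1)}.\tag{2.6}$$
So equivariant estimators are ranked by the mean squared distance of their shapes from the Student density $g^*$.

### 2.2. How far the standard estimators fall short

The plug-in estimator has shape $\phi$, and the maximum likelihood estimator has shape $\phi_{1-1/n}$. The uniformly minimum variance unbiased (UMVU) estimator is the conditional density of $X_1$ given $(\bar X,S)$. Its shape $\bar g$ is the density of $U_1$.

**Lemma 1.** *If $g=\phi_c$ with $0<c\le1$, or if $g=\bar g$, then $\|g-g^*\|_*^2\ge1/(32n^2)$.*

*Proof.* Put $V=(1+1/n)W$ and
$$\beta=\langle g^*,\phi\rangle/R_0=E\{(1+V)/2\}^{-d/2}.$$
Since $(\log\Gamma)'(x)\le\log x$ and the logarithm is concave, for $p>0$ we have
$$E(\chi^2_\nu)^p\le\exp\int_0^p\log(\nu+2u)\,du\le(\nu+p)^p.$$
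Use this with $p=d/4$, together with $(1+V)/2\ge V^{1/2}$. The result is
$$\beta\le\Big(\frac{n-1-3d/4}{n-1/n}\Big)^{d/4}\le\Big(1-\frac{3d}{4n}\Big)^{d/4}\le\exp\Big(-\frac{3d^2}{16n}\Big).\tag{2.7}$$
For $c\le1$ we have $\langle\phi_c,\phi\rangle\ge R_0$. Cauchy–Schwarz and $m\ge1$ now give
$$\|\phi_c-g^*\|_*\ge\frac{\langle\phi_c-g^*,\phi\rangle}{R_0}\ge1-e^{-3/(16n)}\ge\frac{31}{32}\cdot\frac3{16n}.$$
The square of the last number exceeds $1/(32n^2)$.

For $\bar g$ we may assume $\|\bar g\|<\infty$. By unbiasedness, the expected inner product of the UMVU estimator with $\phi$ is $R_0$. In other words, $\langle\bar g,g^*\rangle_*=1$. By (2.4),
$$\|\bar g-g^*\|_*\ge\langle\bar g-g^*,g^*\rangle_*=1-\|g^*\|_*^2\ge1-(1+1/n)^{-1/2}\ge\frac1{2n+2}\ge\frac3{8n}.\qquad\square$$

For later use, the plug-in case of (2.5) can be written as
$$\mathrm{MISE}(\hat f)/R(f)=1+m-2m\beta.\tag{2.8}$$

### 2.3. Large-sample size of the gap

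Fix $d$. Stirling's expansion in (2.6) gives $M=d(d+6)/(8n)+O(n^{-2})$, and similarly $m\to1$. Also
$$E(V-1)=(d+3)/n+O(n^{-2}),\qquad E(V-1)^2=2/n+O(n^{-2}).$$
With $Q=|t|^2$, the Fourier transform of $g^*-\phi$ is therefore
$$Ee^{-VQ/2}-e^{-Q/2}=n^{-1}e^{-Q/2}\{Q^2/4-(d+3)Q/2\}+O(n^{-3/2}).\tag{2.9}$$
The error bound holds in $L^2(dt)$, since the Taylor remainder in $V$ has norm at most a constant times $|V-1|^3\min(V,1)^{-3-d/4}$.

Under the normalised weight $e^{-|t|^2}dt$, the variable $Q$ has the Gamma$(d/2,1)$ distribution. Inserting its moments yields
$$n^2\|\phi-g^*\|_*^2\to E\{Q^2/4-(d+3)Q/2\}^2=\frac{d(d+2)(9d^2+50d+72)}{256}.\tag{2.10}$$

## 3. MISE for a variance-corrected kernel estimator

### 3.1. The estimator

For a bandwidth $0<h<1$, define
$$a=(1-h^2)^{1/2},\qquad v=h^2+(1-a)^2/n,\qquad g_h(r)=n^{-1}\sum_{i=1}^nk_v(r-aU_i).\tag{3.1}$$
Let $\tilde f_h$ be the estimator (2.1) with this shape. It places a Student kernel at each of the points $\bar X+a(X_i-\bar X)$. For small $h$ the centres move by only $O(h^2)$, and for large $n$ the kernel is nearly normal.

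An affine change of the data multiplies all $U_i$ by one orthogonal matrix, so $\tilde f_h$ is affine equivariant. We have $h^2\le v\le2h^2$, and (2.4) gives
$$\|g_h\|_*^2\le h^{-d}.\tag{3.2}$$

### 3.2. An exact finite-sample comparison

The choices in (3.1) are made to match the random function
$$\xi_h(x)=n^{-1}\sum_{i=1}^n\{\phi_{h^2}(x-aX_i)-\phi(x)\}.$$
Its terms are independent, and they have mean zero because $a^2+h^2=1$. Put
$$D_h=\|g_h-g^*\|_*,\qquad Z_h=\|\xi_h\|/R_0^{1/2}.$$

**Lemma 2.** *When $f=\phi$, we have $D_h^2\le E(Z_h^2\mid U)$. In particular, $ED_h^2\le(h^{-d}-1)/n$.*

*Proof.* Since $X_i=\bar X+S^{1/2}U_i$,
$$T\xi_h(r)=n^{-1}\sum_{i=1}^n|S|^{1/2}\phi_{h^2}\big((1-a)\bar X+S^{1/2}(r-aU_i)\big)-T\phi(r).$$
By (2.3) with $b=1-a$, we get $E^*(T\xi_h\mid U)=g_h-g^*$. Jensen's inequality gives
$$m\|g_h-g^*\|^2\le mE^*(\|T\xi_h\|^2\mid U)=E(\|\xi_h\|^2\mid U).$$
Finally, $E\|\xi_h\|^2=\{R(\phi_{h^2})-R_0\}/n=R_0(h^{-d}-1)/n$. $\square$

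### 3.3. A tail bound

We use the following case of Bousquet (2002, Theorem 2.3). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with mean zero in a separable Hilbert space. Suppose $\|\zeta_i\|\le b$, and $E\langle u,\zeta_i\rangle^2\le\sigma^2$ for all unit vectors $u$. Let $Z=\|n^{-1}\sum\zeta_i\|$ and $z>0$. Then, with probability at least $1-e^{-z}$,
$$Z\le EZ+\Big\{\frac{2z(\sigma^2+2bEZ)}n\Big\}^{1/2}+\frac{bz}{3n}\le2EZ+\sigma\Big(\frac{2z}n\Big)^{1/2}+\frac{4bz}{3n}.\tag{3.3}$$

**Lemma 3.** *Let $f=\phi$, $\rho=h^{-d}$, $z>0$ and*
$$t(\rho,z)=4\Big(1+\frac z{\sqrt n}\Big)\Big(\frac\rho n\Big)^{1/2}+2\Big(\frac{2^{1+d/2}z}n\Big)^{1/2}.$$
*Then $P\{D_h>t(\rho,z)\}\le\frac12ne^{-z}$.*

*Proof.* Take $\zeta_i=\{\phi_{h^2}(\cdot-aX_i)-\phi\}/R_0^{1/2}$. This is a difference of nonnegative functions, so $\|\zeta_i\|^2\le\rho+1\le2\rho$. For $\|u\|=1$,
$$E\Big\{\int u(x)\phi_{h^2}(x-aX_i)\,dx\Big\}^2\le\int u^2\phi\le2^{d/2}R_0,$$
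so we may take $\sigma^2=2^{d/2}$. Also $EZ_h\le(\rho/n)^{1/2}$. With $s=t(\rho,z)/2$, inequality (3.3) gives $P(Z_h>s)\le e^{-z}$.

The function $y\mapsto(\sqrt y-s)_+^2$ is increasing and convex. By Lemma 2 and $Z_h^2\le2\rho$,
$$s^2P(D_h>2s)\le E(D_h-s)_+^2\le E(Z_h-s)_+^2\le2\rho e^{-z}.$$
The claim follows from $s^2\ge4\rho/n$. $\square$

## 4. The MISE with a data-driven bandwidth

### 4.1. Choosing the bandwidth

Set $\varepsilon=1/(64n^3)$, $z=\log(n^3/\varepsilon)=6\log(2n)$ and $J=\lfloor\log_2n\rfloor$. Define
$$\rho_0=1+n\varepsilon,\qquad\rho_j=2^j\ \ (1\le j\le J),\qquad h_j=\rho_j^{-1/d},\qquad t_j=t(\rho_j,z),$$
and write $g_j=g_{h_j}$. We select the largest bandwidth whose estimate is compatible with those at all smaller bandwidths:
$$\hat\jmath=\min\big\{j:\ \|g_j-g_l\|_*\le2t_l\ \text{ for all }j<l\le J\big\},\qquad\tilde f=\tilde f_{h_{\hat\jmath}}.\tag{4.1}$$
The index $J$ always qualifies. The estimator $\tilde f$ is affine equivariant and involves no unknown quantities.

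### 4.2. Performance under normality

**Theorem 1.** *For every $d\ge1$, every $n\ge d+2$ and every normal density $f$ on $\mathbb R^d$,*
$$\mathrm{MISE}(\tilde f)\le R(f)\Big(M+\frac1{32n^3}\Big).$$
*This is strictly smaller than the MISE of the plug-in, maximum likelihood and UMVU estimators. For fixed $d$,*
$$\frac{\mathrm{MISE}(\tilde f)}{\mathrm{MISE}(\hat f)}=1-\frac{e_d}n+o(n^{-1}),\qquad e_d=\frac{(d+2)(9d^2+50d+72)}{32(d+6)},$$
*and no sequence of affine equivariant estimators achieves a constant larger than $e_d$.*

*Proof.* Take $f=\phi$. If $D_{h_j}\le t_j$ for all $j$, then $\|g_0-g_l\|_*\le t_0+t_l\le2t_l$ for all $l$, and so $\hat\jmath=0$. There are $J+1\le n$ bandwidths, so Lemma 3 gives
$$P(\hat\jmath\ne0)\le\tfrac12n^2e^{-z}=\varepsilon/(2n).$$
By (2.4), (3.2) and nonnegativity, we always have $\|g_{\hat\jmath}-g^*\|_*^2\le n+1\le2n$. Lemma 2 now yields
$$E\|g_{\hat\jmath}-g^*\|_*^2\le ED_{h_0}^2+2nP(\hat\jmath\ne0)\le2\varepsilon.\tag{4.2}$$
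The MISE bound follows from (2.5), and the strict comparisons follow from Lemma 1. The expansion follows from (2.10) and $M\sim d(d+6)/(8n)$. Its optimality follows because (2.5) is never less than $M$. $\square$

### 4.3. Performance outside the model

Let $\mathcal F(B)$ consist of the densities, with mean $\mu$ and covariance matrix $\Sigma$ say, for which $\Sigma^{-1/2}(X-\mu)$ has a density bounded by $B$ and $E|\Sigma^{-1/2}(X-\mu)|^4\le B$. Every bounded density with finite fourth moments belongs to some $\mathcal F(B)$. Let $\mathrm{MISE}_{\rm ker}(h)$ be the MISE of (1.2) with $H=h^2\Sigma$.

**Theorem 2.** *There are constants $C$ and $n_0$, depending only on $d$ and $B$, such that*
$$\mathrm{MISE}(\tilde f)\le C\inf_{h>0}\mathrm{MISE}_{\rm ker}(h)\qquad\text{for all }f\in\mathcal F(B)\text{ and all }n\ge n_0.$$

*Proof.* Both sides scale alike under affine maps, so let $\mu=0$ and $\Sigma=I$. Positive constants $c,C$ depend only on $(d,B)$, and $n$ is assumed large in terms of $(d,B)$. Then $m$ and $EW^2$ are bounded.

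*Step 1: the benchmark.* Let $\psi$ be the characteristic function of $f$, and put
$$\omega(h)^2=(2\pi)^{-d}\int\min(1,h^4|t|^4)|\psi(t)|^2dt,\qquad r_n=\inf_{h>0}\{\omega(h)^2+h^{-d}/n\}.$$
Since $\omega$ is increasing,
$$r_n\ge\min\{\omega(h)^2,h^{-d}/n\}\quad\text{for every }h.\tag{4.3}$$
For $|t|\le1$ we have $|\psi(t)|\ge1-|t|^2/2\ge\frac12$. Hence $\omega(h)\ge ch^2$ for $h\le1$, and $r_n\ge cn^{-4/(d+4)}$.

By Parseval's identity, the integrated squared bias of (1.2) is at least $c\,\omega(h)^2$. Its integrated variance is at least $(R_0h^{-d}-B)/n$. Thus $\inf_h\mathrm{MISE}_{\rm ker}(h)\ge cr_n$, and it suffices to prove $\mathrm{MISE}(\tilde f)\le Cr_n$.

*Step 2: the smallest eigenvalue of $S$.* The probability that $X_1$ lies within distance $\delta$ of a given hyperplane is at most $2B\delta(2L)^{d-1}+d/L^2$, for any $L>0$. It is therefore at most $C\delta^{2/(d+1)}$. So the distance has a bounded negative moment of order $1/(d+1)$.

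Let $A$ be the centred sum of squares matrix of $X_1,\dots,X_{d+1}$. Then $(d+1)|A|$ is the product, over $i=2,\dots,d+1$, of the squared distances from $X_i$ to the affine hull of its predecessors. Successive conditioning gives $E|A|^{-2\theta}\le C$, with $\theta=1/(4d+4)$. Since $\lambda_{\min}(A)\ge|A|/(\operatorname{tr}A)^{d-1}$, Cauchy–Schwarz gives $E\lambda_{\min}(A)^{-\theta}\le C$.

Form such matrices $A_1,\dots,A_q$ from $q=\lfloor n/(d+1)\rfloor$ disjoint blocks of the sample. We have $(n-1)S\ge\sum A_i$. The arithmetic–geometric mean inequality then gives $\lambda_{\min}(S)\ge c\prod_i\lambda_{\min}(A_i)^{1/q}$, whence
$$E\lambda_{\min}(S)^{-\theta q}\le C^q.$$
Lyapunov's inequality gives $E|S|^{-1}\le C$. Markov's inequality gives a constant $\lambda_0>0$ for which the event
$$G_0=\{S\ge\lambda_0I\}$$
has $P(G_0^c)\le e^{-q}\le n^{-4}$.

Let $\gamma=(9/8)^{1/d}$, take $\lambda_0\le1/\gamma$, and put
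$$G_1=\{|\bar X|\le1,\ \gamma^{-1}I\le S\le\gamma I\}\subset G_0.$$
Chebyshev's inequality gives $P(G_1^c)\le C/n$.

*Step 3: the random error.* Call an index $j$ *fine* if $\rho_j\ge(\log n)^2$. The index $J$ is fine, and fine bandwidths satisfy $h\le\frac12$ and $a^{-d}\le9/8$.

The characteristic function of $k_1$ is $\kappa(|t|^2)$, where $\kappa(y)=Ee^{-yW/2}$ is decreasing. Given the data, $\tilde f_h$ is the density of
$$(1-a)\bar X+aX'+v^{1/2}S^{1/2}Y,\tag{4.4}$$
where $X'$ has the empirical distribution and $Y\sim k_1$ is independent of $X'$. Let $f_h$ be the density of (4.4) when $X'\sim f$ instead, with $\bar X$ and $S$ held fixed.

With $\psi_n$ the empirical characteristic function, put
$$N(y)^2=\Big\|n^{-1}\sum_{i=1}^nk_y(\cdot-X_i)-k_y*f\Big\|^2=(2\pi)^{-d}\int|\psi_n(t)-\psi(t)|^2\kappa(y|t|^2)^2dt.$$
Parseval's identity, the substitution $t\mapsto t/a$ and the inequality $v/a^2\ge h^2$ show that
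$$\|\tilde f_h-f_h\|\le a^{-d/2}N(\lambda h^2)\quad\text{whenever }S\ge\lambda I.\tag{4.5}$$

Apply (3.3) to $N(y)$, with $b=2\|k_y\|$, $\sigma^2=B$, $EN(y)\le\|k_y\|/\sqrt n$, and $5\log n$ in place of $z$. If $y^{-d/2}\ge(\log n)^2$, then by (2.4),
$$N(y)\le3\{R_0y^{-d/2}/(mn)\}^{1/2}\tag{4.6}$$
except with probability at most $n^{-5}$. Let $G_2$ be the event that (4.6) holds at $y=h_j^2/\gamma$ for all fine $j$, and also at $y=\lambda_0h_J^2$. Then $P(G_2^c)\le n^{-4}$.

*Step 4: the bias.* We claim that on $G_1$,
$$\|f_h-f\|\le C\omega(h)\quad\text{for }h\le\tfrac12.\tag{4.7}$$
Let $F$ be the density of $X'+a^{-1}v^{1/2}S^{1/2}Y$, with $X'\sim f$. Its Fourier transform is $\psi(t)\kappa(y)$, where $y=v\,t^tSt/a^2$ lies between $ch^2|t|^2$ and $Ch^2|t|^2$. We have $1-\kappa(y)\le C\min(1,y)$. We also have $y\kappa(y)\le\min(1,y)$, because $EW^{-1}\le1$. With $\Delta$ the Laplacian, it follows that
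$$\|F-f\|+h^2\|\Delta F\|\le C\omega(h).$$

Let $w(x)=|x-\bar X|$. The density $F$ is bounded by $B$ and has bounded fourth moments, so $\|F\|+\|w^2F\|\le C$. Integration by parts gives
$$\int w^2|\nabla F|^2=-\int w^2F\,\Delta F+d\int F^2\le C\{1+h^{-2}\omega(h)\}.$$
To justify the identity, multiply $w^2$ by a smooth cutoff at radius $L$ and let $L\to\infty$. The Laplacian of the product stays bounded.

Now $f_h(x)=b^dF(\bar X+b(x-\bar X))$ at $b=1/a$, and $1/a-1\le h^2$. Integrating the derivative in $b$ from $1$ to $1/a$ gives
$$\|f_h-F\|\le Ch^2\big(\|F\|+\|w\nabla F\|\big)\le C\{h^2+h\,\omega(h)^{1/2}\}\le C\omega(h).$$
The last step uses $\omega(h)\ge ch^2$. This proves (4.7).

*Step 5: the exceptional events.* On $G_0\cap G_2$, inequalities (4.5) and (4.6) give
$$\|\tilde f_{h_J}\|\le a^{-d/2}\{\|f\|+N(\lambda_0h_J^2)\}\le C.$$
By (4.1), $\|g_{\hat\jmath}-g_J\|_*\le2t_J\le C$. Consequently
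$$\|\tilde f-f\|\le C\quad\text{on }G_0\cap G_2.\tag{4.8}$$
In all cases $\|\tilde f\|^2\le n|S|^{-1/2}$, by (3.2). Put $G=G_1\cap G_2$. Then (4.8) and Cauchy–Schwarz give
$$E\big(\|\tilde f-f\|^2;G^c\big)\le CP(G^c)+Cn\big\{E|S|^{-1}\,P(G_0^c\cup G_2^c)\big\}^{1/2}\le C/n.\tag{4.9}$$

*Step 6: the selected bandwidth.* Work on $G$. For fine $l$, inequalities (4.5)–(4.7) give, for a constant $C_1$,
$$\|g_l-Tf\|_*\le3(\gamma^da^{-d}\rho_l/n)^{1/2}+C_1\omega(h_l)\le\tfrac78t_l+C_1\omega(h_l).$$
Let $j$ be the first fine index with $C_1\omega(h_j)\le\frac12(\rho_j/n)^{1/2}$. If there is none, then (4.3) at $h_J$ shows that $r_n\ge c$, and (4.8) gives $\|\tilde f-f\|^2\le Cr_n$.

Otherwise $\|g_l-Tf\|_*\le t_l$ for all $l\ge j$. Thus $j$ qualifies in (4.1), so $\hat\jmath\le j$ and $\|g_{\hat\jmath}-Tf\|_*\le3t_j$. Hence
$$\|\tilde f-f\|^2\le Ct_j^2\le C\rho_j/n.$$
If $j$ is the smallest fine index, then $\rho_j/n\le2(\log n)^2/n\le Cr_n$. If not, then $C_1\omega(h_{j-1})>\frac12(\rho_{j-1}/n)^{1/2}$, and (4.3) at $h_{j-1}$ again gives $\rho_j/n\le Cr_n$. In every case,
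$$\|\tilde f-f\|^2\le Cr_n\quad\text{on }G.\tag{4.10}$$
Together with (4.9), this proves the theorem. $\square$

Since $\omega(h)\to0$ as $h\to0$, the MISE tends to zero for every bounded density with finite fourth moments. If also $\int|t|^{2s}|\psi(t)|^2dt<\infty$ for some $s\in(0,2]$, then $\omega(h)=O(h^s)$. The MISE is then $O(n^{-2s/(2s+d)})$, without knowledge of $s$.

### 4.4. Removing the constant factor at non-normal densities

When the largest bandwidth is rejected, one may switch to another method. Let $f^\dagger$ be any nonnegative affine equivariant estimator whose shape always satisfies $\|g\|_*^2\le n$. This covers (1.2) with $H=h^2S$ and any affine invariant rule for $h$ with $h^d\ge m/n$. Define $f^\circ=\tilde f$ if $\hat\jmath=0$, and $f^\circ=f^\dagger$ otherwise.

**Corollary.** *Theorem 1 holds for $f^\circ$. For each bounded non-normal density with finite fourth moments,*
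$$\mathrm{MISE}(f^\circ)\le\mathrm{MISE}(f^\dagger)+O(1/n).$$

*Proof.* The proof of (4.2) applies unchanged. For the second claim, standardise $f$. By (4.9), it is enough to show that $G\cap\{\hat\jmath=0\}$ is empty for large $n$.

At $h_0$ we have $a\to0$ and $v\to1$. Since $n^{-1}\sum|U_i|^2\le d$ and $k_v=E\phi_{vW}$,
$$\|g_0-\phi\|\le a\sqrt d\,\|\nabla k_v\|+\|k_v-\phi\|\to0$$
uniformly in the data. On $G\cap\{\hat\jmath=0\}$, therefore, $\tilde f$ is within $o(1)$ of a normal density whose parameters lie in the compact set defining $G_1$. By (4.10) it is also within $o(1)$ of $f$. But $f$ has positive distance from that compact set of densities. $\square$

Thus $f^\circ$ beats the fitted normal at the model for every $n$. At each such non-normal density it keeps the leading MISE term of the chosen ordinary kernel estimator.

## 5. Comparisons and illustrations

### 5.1. One dimension

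The table gives MISE ratios under normality, relative to the plug-in estimator. Columns 2 and 3 are taken from Byholt and Hjort (1996); column 3 is the better of their two kernels with estimated bandwidth. Column 4 is the bound of Theorem 1, computed from (2.6) and rounded up.

| $n$ | plug-in MISE | ordinary kernel, ratio | $\tilde f$, ratio at most |
|---:|---:|---:|---:|
| 3 | 0.23230 | 0.699 | 0.48 |
| 5 | 0.07969 | 0.773 | 0.69 |
| 10 | 0.03044 | 0.9997 | 0.84 |
| 15 | 0.01883 | 1.167 | 0.89 |
| 20 | 0.01363 | 1.297 | 0.92 |
| 100 | 0.00252 | 2.175 | 0.99 |

The constant $e_d$ is the limiting number of extra observations that the plug-in needs to draw level with $\tilde f$. It equals $393/224\approx1.75$ for $d=1$ and $13/4$ for $d=2$, and it grows like $9d^2/32$.

### 5.2. The ordinary kernel estimator in higher dimensions

Consider any estimator
$$n^{-1}\sum_{i=1}^nK(x-X_i),\qquad K\in L^2(\mathbb R^d),\tag{5.1}$$
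where $K$ is nonrandom but may depend on $n$ and on the true parameters. An affine change of variables reduces the normal case to $f=\phi$.

We use the argument of Watson and Leadbetter (1963). With $p=e^{-|t|^2}$, the mean squared error at frequency $t$ is $|\hat K-1|^2p+|\hat K|^2(1-p)/n$, where $\hat K$ is the Fourier transform of $K$. Minimising over $\hat K(t)$ gives
$$\frac{\mathrm{MISE}}{R(f)}\ge L_{n,d}:=E\frac{1-e^{-Q}}{1+(n-1)e^{-Q}},\qquad Q\sim\text{Gamma}(d/2,1).\tag{5.2}$$
For fixed $d$, Fatou's lemma and $Ee^Q=\infty$ give $nL_{n,d}\to\infty$. So no estimator of the form (5.1) can satisfy (1.3) for all $n$. The range in which such estimators win does, however, grow with the dimension.

**Theorem 3.** *Let $f$ be normal, and put $c_*=3/(16\log2)\approx0.2705$.*

*(a) If $d+2\le n\le c_*d^2$, there is an $h$, depending only on $(n,d)$, for which (1.2) has smaller MISE than (1.1). This holds both with $H=h^2S$ and with $H=h^2\Sigma$.*

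*(b) For each $c>c_*$ there is a $d_0$ such that, for all $d\ge d_0$ and all $n\ge cd^2$, every estimator (5.1) has larger MISE than (1.1).*

*Proof.* (a) Take $f=\phi$. By (2.7) we have $\beta\le\frac12$, so (2.8) gives $\mathrm{MISE}(\hat f)\ge R_0$.

Let $q_h$ be (1.2) with $H=h^2S$. Then $E\|q_h\|^2\le mR_0h^{-d}$. By monotone convergence, $h^dE\langle q_h,\phi\rangle\to m(2\pi)^{-d/2}$ as $h\to\infty$. Since $2(2\pi)^{-d/2}>R_0$, the difference
$$\mathrm{MISE}(q_h)-R_0=E\|q_h\|^2-2E\langle q_h,\phi\rangle$$
is negative for all large $h$. For $H=h^2\Sigma$, replace $m$ by 1.

(b) Suppose the claim fails along a sequence with $d\to\infty$. Passing to a subsequence, we may assume $d^2/n\to\tau\in[0,1/c]$. Since $P(Q\ge d/4)\to1$,
$$L_{n,d}\ge\frac{1-o(1)}{1+ne^{-d/4}}.\tag{5.3}$$
The definition of $\beta$ and $\log x\le x-1$ also give $\beta\ge E\exp\{-d(V-1)/4\}$.

Suppose $\tau>0$. Then the right side of (5.3) tends to 1. The central limit theorem, applied to $V=(n-1/n)/\chi^2_{n-d-1}$, gives $d(V-1)\to N(\tau,2\tau)$ in distribution. By Fatou's lemma,
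$$\liminf\beta\ge e^{-\tau/4+\tau/16}=e^{-3\tau/16}>\tfrac12.\tag{5.4}$$
As $m\ge1$, the plug-in value $1-m(2\beta-1)$ in (2.8) has upper limit less than 1. This is a contradiction.

Suppose $\tau=0$. Jensen's inequality gives
$$\beta\ge e^{-d(EV-1)/4}=1-O(d^2/n),\qquad m\le(EW)^{d/2}=1+O(d^2/n).$$
So (2.8) is $O(d^2/n)$. But (5.3) is eventually at least $\frac13\min(1,e^{d/4}/n)$, which is of larger order. This is again a contradiction. $\square$

The win in (a) mainly reflects the weakness of the plug-in. In that range its MISE is at least $R(f)$, the error of the zero function.

## 6. Concluding comments

### 6.1. Where the gain comes from

Under normality, $\tilde f$ nearly always chooses its largest bandwidth, and its shape is then close to $g^*$. Any equivariant winner must be close to $g^*$ as well: by (2.5) and (2.10), its shape is within $O(1/n)$ of $g^*$ in root mean square.

Identity (2.5) also explains the example of Byholt and Hjort. For small $n$, the ordinary kernel shape is closer to $g^*$ than $\phi$ is. Neither their estimator nor ours beats the parametric estimator with shape $g^*$. Theorems 1 and 2 show that nonparametric validity can be added to that estimator at a cost of at most $R(f)/(32n^3)$ under the model.

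### 6.2. Rescaling the fitted normal

One might try to rescue (1.1) by replacing $S$ with $cS$ for some $c>1$. Fix $d$ and put $\delta_n=\inf_{c>0}\|\phi_c-g^*\|_*^2$. This is positive, since $g^*$ is not normal and the distance stays away from zero as $c\to0$ or $c\to\infty$.

Any $c$ that does at least as well as $c=1$ has $\|\phi_c-\phi\|=O(1/n)$, so $c=1+O(1/n)$. To leading order, such a change affects only the coefficient of $Q$ in (2.9) and leaves the $Q^2$ term intact. Hence $\liminf n^2\delta_n>0$.

The proof of (4.2) works for any smaller $\varepsilon$, with $z=\log(n^3/\varepsilon)$. Using $\varepsilon=\min\{1/(64n^3),\delta_n/3\}$ changes $\tilde f$ for only finitely many $n$, so Theorem 2 still holds. The resulting estimator beats the $N(\bar X,cS)$ density for all $c>0$ and all $n\ge d+2$.

### 6.3. Growing dimension

If $d\to\infty$ and $d^2/n\to\tau\in(0,\infty)$, then (2.7) and the argument for (5.4) give $\beta\to e^{-3\tau/16}$. Stirling's formula gives $m\to e^{\tau/4}$ and $M\to1-e^{-\tau/8}$. Since the bound in Theorem 1 holds for all $(n,d)$,
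$$\frac{\mathrm{MISE}(\tilde f)}{\mathrm{MISE}(\hat f)}\to\frac{1-e^{-\tau/8}}{1+e^{\tau/4}-2e^{\tau/16}}<1.$$
In this regime the gain under normality is a fixed percentage.

### 6.4. The thresholds

The $t_j$ were chosen so that one proof covers all $n$ and $d$. They are conservative, and for moderate $n$ the rule will be slow to leave its largest bandwidth. Theorem 2, unlike Theorem 1, is a large-sample statement, and we have not optimised its constants. Under normality the joint law of the distances in (4.1) depends only on $(n,d)$, so the thresholds can be calibrated from that law. Theorem 1 remains valid for any thresholds with $P(\hat\jmath\ne0)\le\varepsilon/(2n)$.
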